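# Exponential limits to the refinement of periodic Schur decompositions and band reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative refinement of a matrix decomposition starts from factors with a small residual and searches for exact factors nearby. This work asks how far away the nearest exact factors can be. We consider the periodic Schur decomposition of $p$ matrices of order $n$, and the reduction of a Hermitian matrix of order $n$ to bandwidth $b$. In both cases, a residual $\varepsilon$ implies a distance $O(\varepsilon^{1/\mu})$ to the set of all exact decompositions, for some $\mu$. We prove that the worst-case $\mu$ is exponentially large. For the periodic Schur decomposition, it is $2^{\Theta(p)}$ for every fixed $n\ge242$ and $2^{\Omega(n)}$ for every fixed $p\ge42$; the examples consist of singular $0/1$ matrices. For band reduction with fixed $b\ge242$ and $n$ a multiple of $b$, it is $2^{\Theta(n)}$ among matrices with at most $22$ distinct eigenvalues. In these examples, a decomposition with doubly exponentially small backward error can be a constant distance away from every exact decomposition.

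## 1 Introduction

Given $A_1,\dots,A_p\in\mathbb C^{n\times n}$, a *periodic Schur decomposition* consists of unitary matrices $Q_1,\dots,Q_p$ such that

$$
T_i=Q_{i+1}^HA_iQ_i,\qquad i=1,\dots,p,\qquad Q_{p+1}:=Q_1, \tag{1}
$$

are all upper triangular. It is the standard tool for product eigenvalue problems [3], and for $p=1$ it is the Schur decomposition. Given a Hermitian matrix $A$, a *band reduction* is a unitary similarity

$$
T=Q^HAQ,\qquad t_{ij}=0\ \text{ for }|i-j|>b. \tag{2}
$$

It is the first step of two-stage symmetric eigensolvers [2]. Both decompositions always exist, and the usual algorithms for them are backward stable.

We consider the following question. Suppose that unitary factors satisfy (1) or (2) up to a residual $\varepsilon$. How far must they be moved to become exact? Exact factors need not be unique, and any of them will be accepted.

The question comes from mixed precision computations. Bujanović, Kressner, and Schröder [4] refine an approximate Schur decomposition by a Newton-like iteration, which converges quadratically for distinct eigenvalues and moves the unitary factor by $O(\varepsilon)$. They leave clustered eigenvalues open. For symmetric eigendecompositions, clusters were handled by Ogita and Aishima [11]. One may therefore hope that multiple eigenvalues are never a serious obstacle for unitary decompositions, in the sense that an exact decomposition lies within $O(\varepsilon^{1/\mu})$ for some $\mu$ polynomial in the size of the problem. For eigenvalues, $\mu=n$ always suffices, and $\mu=1$ suffices in the Hermitian case.

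The purpose of this paper is to show that this hope fails for (1) and (2). For every $k\ge1$, we construct data and, for every $0<t\le t_0$, orthogonal factors with

$$
\text{residual}\le Ct^{2^k},\qquad \text{distance to every exact decomposition}\ge ct,
$$

where $c,C,t_0>0$ are absolute constants. The data can be any of the following:

- $O(k)$ singular $0/1$ matrices of order $242$;
- $42$ singular $0/1$ matrices of order $O(k)$;
- one real symmetric matrix of order $O(k)$ with $22$ distinct, uniformly separated eigenvalues, to be reduced to bandwidth $242$.

See Theorems 6 and 7. In the first and third cases, the growth of $\mu$ is optimal up to the base of the exponential. Backward stability alone thus requires exponentially many digits to guarantee that the result is near an exact decomposition.

Existing perturbation bounds mostly assume separated eigenvalues; see [8] for the Schur decomposition and [1, 9] for periodic problems. For distinct eigenvalues, the flags defined by (2) form a smooth variety [5]. The closest work without a separation assumption is by Minenkova, Nitch-Griffin, and Olshevsky [10], who state a bound with $\mu=n$ for the Schur decomposition of one matrix. We do not use that statement, and our examples do not cover $p=1$.

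Repeated squaring is the classical source of exponentially large exponents for polynomial systems [7] and linear matrix inequalities [14]. It is also known that invariant subspaces of general systems of linear maps can form arbitrary projective varieties [12], in the spirit of Vakil's "Murphy's law" [15]. The difficulty here is that the data are a single chain of linear maps or a single Hermitian matrix, which have very simple canonical forms. The squaring has to be encoded in the position of the approximate factors. We are not aware of an earlier superpolynomial lower bound for (1) or (2).

## 2 Hölder exponents

We write $\mathsf{stril}(\cdot)$ for the strictly lower triangular part of a matrix and $\|\cdot\|$ for the spectral norm. For a tuple $Q=(Q_1,\dots,Q_p)$ of unitary matrices, let $T_i(Q)$ be the matrices in (1) and set

$$
\operatorname{res}(Q)=\Big(\sum_i\|\mathsf{stril}(T_i(Q))\|_F^2\Big)^{1/2},\qquad
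\operatorname{dist}(\hat Q)=\min_{\operatorname{res}(Q)=0}\ \max_i\|Q_i-\hat Q_i\|.
$$

For (2), $\operatorname{res}(Q)$ is the Frobenius norm of the part of $T(Q)=Q^HAQ$ outside the band, and $\operatorname{dist}$ is defined accordingly. In both cases the residual is the backward error in the Frobenius norm. We call $Q$ *exact* if its residual vanishes.

For fixed data, let $\mu$ be the infimum of all $\nu\ge1$ for which there is a constant $K$ with

$$
\operatorname{dist}(\hat Q)\le K\operatorname{res}(\hat Q)^{1/\nu}\quad\text{for all unitary }\hat Q.
$$

We first bound $\mu$ from above. The lower bounds then take three steps. Section 2.2 realizes repeated squaring by a nearly commutative diagram of small matrices. Section 2.3 converts commutativity into nilpotency of a matrix with a staircase pattern. Section 2.4 turns the staircase into square triangular blocks.

### 2.1 Upper bounds

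We use the following consequence of the theorem of Ji, Kollár, and Shiffman [6]. Let $f_1,\dots,f_m$ be polynomials of degree at most $D$, where $D\ge3$, in at most $N$ complex variables, with a nonempty common zero set $\mathcal Z$. Then, on every bounded set,

$$
\min_{z'\in\mathcal Z}\|z-z'\|\le K\max_i|f_i(z)|^{1/D^N} \tag{3}
$$

for some constant $K$.

**Lemma 1.** *For the periodic Schur decomposition, $\mu\le9^{pn^2}$. For the band reduction of a Hermitian matrix with at most $s$ distinct eigenvalues, where $s\ge3$, we have $\mu\le s^{(2b+1)n}$.*

*Proof.* It suffices to consider small $\varepsilon=\operatorname{res}(\hat Q)$. Constants in this proof may depend on the data, and QR decompositions have positive diagonal in the triangular factor.

For (1), consider the quadratic equations $A_iW_i=W_{i+1}U_i$, where $W_{p+1}=W_1$ and each $U_i$ is upper triangular. There are at most $2pn^2$ unknowns. The matrices $\hat Q_i$ and the upper triangular parts of $T_i(\hat Q)$ satisfy these equations up to $O(\varepsilon)$. By (3), there is a solution with $W_i=\hat Q_i+O(\eta)$, where $\eta=\varepsilon^{1/9^{pn^2}}$. The unitary QR factors of the $W_i$ are exact and within $O(\eta)$ of $\hat Q$.

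For (2), let $q$ be the minimal polynomial of $A$ and put $\hat T=T(\hat Q)$. Apply (3) to the equation $q(H)=0$ for a complex band matrix $H$. This gives a solution $H=\hat T+O(\eta)$ with $\eta=\varepsilon^{1/s^{(2b+1)n}}$. Let $\ell_\lambda$ be the Lagrange polynomials for the distinct eigenvalues of $A$. Then

$$
W=\sum_\lambda\ell_\lambda(\hat T)\ell_\lambda(H)
$$

satisfies $W=I+O(\eta)$ and $\hat TW=WH$. With the QR decomposition $\hat QW=QR$, the Hermitian matrix $Q^HAQ=RHR^{-1}$ vanishes below its $b$th subdiagonal. Hence $Q$ is exact, and $Q=\hat Q+O(\eta)$. ∎

From now on, $c,C,t_0$ and the constants in $O(\cdot)$ are *absolute*. In particular, they do not depend on $k$ or on any matrix size. Their values may change from one statement to the next.

### 2.2 Squaring with commutative diagrams

A *diagram* consists of finitely many spaces $N_{ij}=\mathbb C^{n_{ij}}$ and matrices

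$$
X_{ij}:N_{ij}\to N_{i+1,j},\qquad Y_{ij}:N_{ij}\to N_{i,j+1}.
$$

We call $i$ the *layer* and $j$ the *height*. Spaces and maps that are not specified are zero. The blocks define operators $X,Y$ on $N=\bigoplus N_{ij}$, and the diagram *commutes* if $XY=YX$.

We write $[u,v]$ for a layer with the space $\mathbb C$ at heights $u,\dots,v$ and the map $1$ between consecutive heights. In $[u,v]_r^a$, the map from height $r$ to height $r+1$ is replaced by the scalar $a$.

Our basic building block, the *coupling*, has three layers. Each has dimensions $1,1,2,2,1,1$ at heights $0,\dots,5$. We denote the maps within the three layers by $\alpha_j,\beta_j,\gamma_j$, the maps from the first layer to the second by $\phi_j$, and those from the second to the third by $\psi_j$:

$$
\begin{array}{c|cccccc}
j&0&1&2&3&4&5\\ \hline
\alpha_j&1&e_1&\begin{bmatrix}1&0\\0&a\end{bmatrix}&e_1^T&a&\\[3mm]
\phi_j&1&1&\begin{bmatrix}1&1\\0&-a\end{bmatrix}&\begin{bmatrix}a&1\\a&0\end{bmatrix}&a&1\\[3mm]
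\beta_j&1&e_1&\begin{bmatrix}a&0\\a&1\end{bmatrix}&e_2^T&1&\\[3mm]
\psi_j&1&a&\begin{bmatrix}a&1\\0&1\end{bmatrix}&\begin{bmatrix}0&1\\-1&1\end{bmatrix}&1&1\\[3mm]
\gamma_j&a&e_1&I_2&e_1^T&1&
\end{array} \tag{4}
$$

Direct multiplication gives $\phi_{j+1}\alpha_j=\beta_j\phi_j$ and $\psi_{j+1}\beta_j=\gamma_j\psi_j$. The first layer is $[0,5]_4^a\oplus[2,3]_2^a$ and the last is $[0,5]_0^a\oplus[2,3]$. The next lemma says that the three occurrences of $a$ in these two layers can only disappear together, even when every entry of the diagram is allowed to change.

**Lemma 2.** *In every commutative diagram sufficiently close to (4) with $a=0$, the following are equivalent: $\alpha_4\ne0$; $\gamma_0\ne0$; $\alpha_2$ is invertible.*

*Proof.* By commutativity, the scalars $\alpha_4\cdots\alpha_0$, $\beta_4\cdots\beta_0$, and $\gamma_4\cdots\gamma_0$ agree up to factors close to $1$. The products $\alpha_3\cdots\alpha_0$ and $\gamma_4\cdots\gamma_1$ are close to $1$ as well. Each of the first two conditions is therefore equivalent to $\beta_3\beta_2\beta_1\ne0$.

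From $\psi_3\beta_2\beta_1=\gamma_2\gamma_1\psi_1$ we obtain

$$
\beta_2\beta_1=\psi_1u,\qquad u:=\psi_3^{-1}\gamma_2\gamma_1\approx e_1+e_2 .
$$

Since $\beta_3u\approx1$, the condition $\beta_3\beta_2\beta_1\ne0$ means $\psi_1\ne0$. Moreover,

$$
\beta_2\,[\,\beta_1,\ e_2\,]=[\,\psi_1u,\ \beta_2e_2\,],\qquad \beta_1\approx e_1,\quad \beta_2e_2\approx e_2 .
$$

Thus $\psi_1\ne0$ if and only if $\beta_2$ is invertible.

Finally, we use $\phi_3\alpha_2=\beta_2\phi_2$. If $\alpha_2$ is singular, it has a null vector $z\approx e_2$, and $\phi_2z\approx e_1$ is a null vector of $\beta_2$. If $\beta_2$ is singular, it has a left null vector $w^T\approx e_1^T$, and $w^T\phi_3\approx e_2^T$ is a left null vector of $\alpha_2$. ∎

The *reversed coupling* is obtained by transposing all maps, reversing the order of the layers, and replacing height $j$ by $5-j$. Its last layer is $[0,5]_0^a\oplus[2,3]_2^a$. Lemma 2 applies to it by transposition.

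A *stage* with parameter $a$ consists of the following eleven layers.

| Layers | Content |
|---|---|
| 1 | $[4,7]_6^{a^2}$ |
| 2 | $\mathbb C$ at heights $4,\dots,7$, with the maps $a,1,a$ |
| 3–5 | the coupling, raised to heights $2,\dots,7$ |
| 6–8 | the reversed coupling, raised to heights $4,\dots,9$, and three copies of $[2,3]_2^a$ joined by identity maps |
| 9–11 | the coupling at heights $0,\dots,5$, and three copies of $[6,7]_6^a$ joined by identity maps |

These pieces are connected as follows.

- From layer 1 to layer 2, the maps at heights $4,\dots,7$ are $1,a,a,1$.
- From layer 2 to layer 3, they are $(a,1)^T,(1,1)^T,1,1$.
- From layer 5 to layer 6, the map is $1$ at heights $2,3$.
- Layers 8 and 9 are
$$
[4,9]_4^a\oplus[2,3]_2^a\oplus[6,7]_6^a\quad\text{and}\quad[0,5]_4^a\oplus[2,3]_2^a\oplus[6,7]_6^a .
$$
The first summands are connected by $1$ at heights $4,5$, and the other summands by identity maps.

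All squares commute. Apart from (4), the only checks that involve arithmetic are $a\cdot a=a^2$ between layers 1 and 2, and $\operatorname{diag}(1,a)(a,1)^T=(1,1)^Ta$ between layers 2 and 3.

The *long chain* consists of $k$ consecutive stages with parameters

$$
t^{2^{k-1}},\ t^{2^{k-2}},\ \dots,\ t^2,\ t .
$$

Layer 11 of each stage is connected to layer 1 of the next by $1$ at heights $6,7$. These squares commute because each parameter is the square of the following one. Finally, we *delete the space at height 7 in the very first layer*.

The *short chain* is built in the same way from layers 1–5 only. Each stage is placed four heights below its predecessor. Heights $2,3$ of layer 5 are then heights $6,7$ of the next stage, and the connecting map is $1$ there. The same space is deleted.

**Lemma 3.** *For $k\ge1$ and $0<t\le t_0$, both chains have the following properties.*

1. *$n_{ij}\le2$, $\|X\|\le2$, $\|Y\|\le2$, and $X^{11}=Y^{11}=0$.*
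2. *$XY-YX$ has a single nonzero entry, of absolute value $t^{2^k}$.*
3. *Every commutative diagram $X',Y'$ on the same spaces satisfies $\max\{\|X'-X\|,\|Y'-Y\|\}\ge t$.*

*Proof.* The dimension and norm bounds are immediate, and no layer spans more than eight heights. In the long chain, the maps leaving layers 5 and 11 are supported at disjoint heights, so $X^{11}=0$. In the short chain, each height occurs in at most two consecutive stages, which gives the same conclusion. The deletion destroys only the square in which $a\cdot a=a^2$ for $a=t^{2^{k-1}}$. This proves the first two claims.

Suppose that $X',Y'$ violates the third claim. Then every block is within $3t$ of its value at $t=0$. We argue within a single stage and the adjacent layer, numbering layers and heights as in the table. The required bound on $t_0$ is therefore independent of $k$. Commutativity gives the following rule:

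$$
\text{if }Y'_{i+1,j}\text{ is injective and }X'_{ij}\text{ is injective on }\ker Y'_{ij},\text{ then }Y'_{ij}\text{ is injective.} \tag{5}
$$

We first show that

$$
Y'_{5,2}\ne0\ \Longrightarrow\ Y'_{1,6}\ne0. \tag{6}
$$

By Lemma 2, $Y'_{3,6}\ne0$ and $Y'_{3,4}$ is invertible. By (5), $Y'_{2,6}$ and $Y'_{2,4}$ are nonzero. Since $Y'_{2,5}$ and $X'_{1,4}$ are close to $1$,

$$
X'_{1,7}Y'_{1,6}Y'_{1,5}Y'_{1,4}=Y'_{2,6}Y'_{2,5}Y'_{2,4}X'_{1,4}\ne0,
$$

which proves (6).

For the long chain we also need

$$
Y'_{11,6}\ne0\ \Longrightarrow\ Y'_{5,2}\ne0. \tag{7}
$$

Rule (5) gives $Y'_{9,6}\ne0$. It also shows that $Y'_{8,6}$ is invertible, because a null vector would be close to $e_2$ after scaling, whereas $X'_{8,6}\approx e_2^T$. Lemma 2 for the reversed coupling yields $Y'_{8,4}\ne0$. Hence $Y'_{9,4}X'_{8,4}=X'_{8,5}Y'_{8,4}\ne0$, and Lemma 2 shows that $Y'_{9,2}$ is invertible. Applying (5) at height 2, from layer 8 back to layer 5, proves (7).

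In the last layer of the chain, the scalar $Y_{11,6}$ (or $Y_{5,2}$ for the short chain) equals $t$. Its perturbed value is therefore nonzero. By (6) and (7), $Y'_{1,6}\ne0$ in the last stage. Rule (5) carries this to the last layer of the preceding stage, and so on. We arrive at $Y'_{1,6}\ne0$ in the first stage. This is impossible, because the target of that map has been deleted. ∎

### 2.3 From commutativity to nilpotency

The next step is an explicit version of a standard device in representation theory: a module is replaced by the kernel of a free presentation. See [13] for related uses in the study of invariant subspaces.

Let $X,Y$ be either chain and set $d=11$. Let $V$ be the space of polynomials $\sum_{r=0}^{d-1}v_rx^r$ with coefficients in $N$, equipped with its coordinate basis. Let $S$ be multiplication by $x$ modulo $x^d$. To the vectors in $N_{ij}x^r$ we assign

$$
\text{degree }i+r,\qquad\text{level }\begin{cases}j+1,&r=0,\\ j,&r\ge1.\end{cases}
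$$

An operator is *admissible* if it raises the degree by exactly one and does not increase the level.

For $v\in N$, define

$$
Gv=v-Yv,\qquad G(vx^r)=vx^r-(Xv)x^{r-1}\quad(r\ge1),
$$

and

$$
\begin{aligned}
Tv&=Xv+vx-(Yv)x,\\
T(vx^r)&=vx^{r+1}\qquad(1\le r\le d-2),\\
T(vx^{d-1})&=-\sum_{s=1}^{d-1}(X^sv)x^{d-s}.
\end{aligned}
$$

Then $G$ preserves the degree and $T$ is admissible. Since $(I-G)^{2d}=0$, the norms of $G$, $G^{-1}$, and $T$ are $O(1)$. Evaluating on the three types of vectors gives

$$
GT-SG=(XY-YX)\Pi, \tag{8}
$$

where $\Pi$ is the projection onto the constant term. For $vx^{d-1}$, the sum telescopes and one uses $X^d=0$.

**Lemma 4.** *Every admissible $T'$ with $(T')^d=0$ satisfies $\|T'-T\|\ge ct$.*

*Proof.* We may assume that $\delta=\|T'-T\|$ is below a suitable absolute constant. We construct a commutative diagram within $O(\delta)$ of $X,Y$; the claim then follows from Lemma 3.

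Let $\lambda:V\to N$ extract the coefficient of $x^{d-1}$, and define

$$
G'w=\sum_{r=0}^{d-1}\big(\lambda(T')^rw\big)\,x^{d-1-r}. \tag{9}
$$

This operator preserves the degree, and $(T')^d=0$ implies $G'T'=SG'$.

We have $\lambda G=\lambda$, and $\lambda S^r$ annihilates constant polynomials for $r\le d-2$. By (8), it follows that $\lambda T^r=\lambda S^rG$ for $r\le d-1$. Thus formula (9) with $T$ in place of $T'$ returns $G$. Consequently $G'=G+O(\delta)$ and $(G')^{-1}=G^{-1}+O(\delta)$.

Let $V_j$ be the span of the basis vectors of level at most $j$. Regard $N_j=\bigoplus_iN_{ij}$ as a space of constant polynomials. Then $P_j=V_j\oplus N_j$ is the space of all polynomials whose coefficients have height at most $j$. Set $K_j=G'V_j$. Since $T'V_j\subset V_j$, we obtain

$$
K_j\subset P_j,\qquad SK_j\subset K_j,\qquad K_j\subset K_{j+1}.
$$

Let $\pi_j$ be $(G')^{-1}$ followed by the coordinate projection onto $N_j$. It vanishes on $K_j$. For $v\in N_j$,

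$$
G^{-1}v=v+Yv+Y^2v+\cdots,\qquad G^{-1}(vx)=vx+G^{-1}Xv .
$$

Hence, up to errors $O(\delta)\|v\|$,

$$
\pi_jv\approx v,\qquad \pi_j(vx)\approx Xv,\qquad \pi_{j+1}v\approx Yv. \tag{10}
$$

In particular, $\pi_j$ is invertible on $N_j$, and a dimension count gives $P_j=N_j\oplus K_j$. We can therefore define $X'v\in N_j$ and $Y'v\in N_{j+1}$ by

$$
X'v\equiv Sv\pmod{K_j},\qquad Y'v\equiv v\pmod{K_{j+1}}.
$$

All subspaces involved are graded by the degree, so $X',Y'$ is a diagram. Applying $\pi_j$ and $\pi_{j+1}$ and using (10) shows that $X'=X+O(\delta)$ and $Y'=Y+O(\delta)$. Finally, modulo $K_{j+1}$,

$$
X'Y'v\equiv SY'v\equiv Sv\equiv X'v\equiv Y'X'v .
$$

Both ends lie in $N_{j+1}$, so they are equal. ∎

### 2.4 Square blocks and orthogonal factors

A *cell* is the span of the basis vectors with a given degree and level. The cells of $V$ have dimension at most $2d=22$. To obtain triangular matrices, we need the cells of each level to have equal dimensions. Adding coordinates could create new exact solutions, and we prevent this by first doubling the space.

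Let $\tilde V=V\oplus V\oplus Z$. A vector of degree $i$ in $V$ receives degree $2i$ in the first copy and $2i+1$ in the second, and keeps its level. For each level $\ell$, choose an integer $m_\ell\ge22$ and an interval of degrees containing all degrees that occur at this level. The *padding* $Z$ fills each cell in this interval up to dimension $m_\ell$. Define

$$
\tilde S(u,v,z)=(Sv,u,0),\qquad \tilde T(u,v,z)=(Tv,u,0),\qquad \tilde G=G\oplus G\oplus I .
$$

The $0/1$ matrix $\tilde S$ does not depend on $t$. Up to a permutation, it is a direct sum of nilpotent Jordan blocks of order $22$ and a zero matrix. Within each degree, we order the basis by increasing level.

**Lemma 5.** *For $0<t\le t_0$, there is a real orthogonal matrix $\hat Q$ with the following properties, where $\hat S=\hat Q^T\tilde S\hat Q$.*

1. *$\hat Q$ preserves the degree and every cell that consists only of padding.*
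2. *$\|\hat S-\hat T\|_F\le Ct^{2^k}$ for an admissible matrix $\hat T$ whose blocks between cells of equal level are upper triangular.*
3. *Every admissible $B$ with $B^{22}=0$ and $\operatorname{rank}B\le\operatorname{rank}\tilde S$ satisfies $\|B-\hat S\|\ge ct$.*

*Proof.* We first prove the third property with $\tilde T$ in place of $\hat S$. We may assume that $\delta=\|B-\tilde T\|$ is small. Split $B$ into its part $J$ from even to odd degrees and its part $F$ from odd to even degrees. Then

$$
\operatorname{rank}J+\operatorname{rank}F\le\dim V+\operatorname{rank}S .
$$

By (8), $\|\tilde GB\tilde G^{-1}-\tilde S\|=O(\delta+t^2)<1$. All nonzero singular values of $S$ equal $1$, so $\operatorname{rank}F\ge\operatorname{rank}S$. Hence $\operatorname{rank}J\le\dim V$.

Let $J_c$ consist of the columns of $J$ belonging to the first copy of $V$, and $J_r$ of the rows belonging to the second copy. Their intersection $J_0=I+O(\delta)$ is invertible. The rank bound forces $J=J_cJ_0^{-1}J_r$. The operator

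$$
T'=J_0^{-1}J_rFJ_c
$$

on $V$ is admissible and equals $T+O(\delta)$. Moreover, $J_c(T')^{11}=(JF)^{11}J_c=0$, and $J_c$ is injective. Lemma 4 now gives $\delta\ge ct$.

Next, take the QR decomposition $\tilde G=Q_0R$. Both factors preserve the degree and act as the identity on $Z$. The factor $R$ does not increase the level, and $\|R^{\pm1}\|=O(1)$. Thus $R\tilde TR^{-1}$ is admissible.

For a fixed level, the blocks of this matrix between consecutive cells form a finite sequence of square matrices $D_i$. Successive QR decompositions yield orthogonal matrices $U_i$ such that every $U_{i+1}^TD_iU_i$ is upper triangular. Collect these, for all levels, in a matrix $U$ that preserves every cell, and set

$$
\hat Q=Q_0U,\qquad \hat T=U^TR\tilde TR^{-1}U .
$$

The first property is clear. By (8) and Lemma 3, $\hat S-\hat T$ has rank one and norm $O(t^{2^k})$, which gives the second. For the third, apply the first part of the proof to $R^{-1}UBU^TR$. This yields

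$$
\|B-\hat S\|\ge\|B-\hat T\|-Ct^2\ge ct-Ct^2,
$$

which suffices after decreasing $c$ and $t_0$. ∎

Exact decompositions need not respect the degree. To deal with this, let $B_1$ denote the part of a matrix $B$ that raises the degree by exactly one. Since $B_1-\hat S$ is a direct sum of submatrices of $B-\hat S$,

$$
\|B_1-\hat S\|\le\|B-\hat S\|. \tag{11}
$$

Let $\Delta_\sigma$ multiply the vectors of degree $i$ by $\sigma^i$. If all nonzero blocks of $B$ raise the degree by at least one, then

$$
B_1=\lim\sigma^{-1}\Delta_\sigma B\Delta_\sigma^{-1} \tag{12}
$$

as $\sigma\to0$. If they all raise it by at most one, then (12) holds as $\sigma\to\infty$. In either case, $\operatorname{rank}B_1\le\operatorname{rank}B$.

### 2.5 Periodic Schur decomposition

**Theorem 6.** *There are absolute constants $c,C,t_0>0$ with the following property. Let $n\ge242$, $p\ge42$, and*

$$
k=\max\Big\{\Big\lfloor\frac{p-20}{22}\Big\rfloor,\ \Big\lfloor\frac{n-66}{88}\Big\rfloor\Big\}.
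$$

*Then there are singular matrices $A_1,\dots,A_p\in\{0,1\}^{n\times n}$, with at most one nonzero entry in each row and column, such that the following holds. For every $0<t\le t_0$, there is a tuple $\hat Q$ of real orthogonal matrices with*

$$
\operatorname{res}(\hat Q)\le Ct^{2^k},\qquad
\max_i\|T_i(Q)-T_i(\hat Q)\|\ge ct\quad\text{for every exact }Q .
$$

*In particular, $\operatorname{dist}(\hat Q)\ge ct/2$ and $\mu\ge2^k$.*

*Proof.* We treat the two candidates for $k$ separately.

*Case $p\ge22k+20$.* Use the long chain. It has the levels $0,\dots,10$, and the doubled degrees lie between $2$ and $22k+21$. Choose the same interval of $p$ degrees for all levels, and choose $m_\ell\ge22$ with sum $n$. Every degree then has dimension $n$.

Let the $A_i$ be the blocks of $\tilde S$ between consecutive degrees, with the zero matrix leading from the last degree back to the first. Let the $\hat Q_i$ be the diagonal blocks of the matrix $\hat Q$ from Lemma 5. The blocks of $\hat T$ are upper triangular, so the residual is at most $Ct^{2^k}$.

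For an exact tuple, regarded as a block diagonal matrix $Q$, the matrix $B=Q^H\tilde SQ$ is admissible and similar to $\tilde S$. Lemma 5 gives $\|B-\hat S\|\ge ct$, which is the claimed bound.

*Case $n\ge88k+66$.* Use the short chain. It has $4k+3$ levels, so we can again choose $m_\ell\ge22$ with sum $n$.

The heights $\ell-1$ and $\ell$ together meet at most two consecutive stages. Let $i_\ell$ be the first layer of the earliest such stage. Then $i_\ell$ is nonincreasing in $\ell$, and the doubled degrees at level $\ell$ lie between $2i_\ell$ and $2i_\ell+39$. For this level, choose the $p$ consecutive degrees starting at $f_\ell=2i_\ell-1$. Since $p\ge42$, the first and last cells consist only of padding. We call them *end cells*.

Each residue class of degrees modulo $p$ contains exactly one cell of every level. Ordering these cells by level identifies the class with $\mathbb C^n$. Let $A_i$ and $\hat Q_i$ be the blocks of $\tilde S$ and $\hat Q$ for this partition. The residual bound follows as before.

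Let $Q$ be exact and set $B=Q^H\tilde SQ$. We may assume $\|B-\hat S\|<1$. A nonzero block of $B$ from degree $i$ and level $\ell$ to degree $i'$ and level $\ell'$ satisfies $\ell'\le\ell$ and $i'\equiv i+1\pmod p$. Moreover,

$$
i'\ge f_{\ell'}\ge f_\ell\ge i+1-p .
$$

Thus $i'\ge i+1$, unless the block connects two end cells. By the first property in Lemma 5, this last statement also holds for $M=\hat QB\hat Q^T$.

We show that the exceptional blocks vanish. Let $\mathcal R$ and $\mathcal C$ index the nonzero rows and columns of $\tilde S$. Neither set meets an end cell. The submatrix $\tilde S(\mathcal R,\mathcal C)$ is a permutation matrix, and

$$
M(\mathcal R,\mathcal C)=\tilde S(\mathcal R,\mathcal C)(I+E),\qquad\|E\|<1,
$$

where $E$ does not lower the degree. Hence $M(\mathcal R,\mathcal C)$ is invertible, and its inverse lowers the degree by at most one. Since $\operatorname{rank}M=|\mathcal R|$,

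$$
M=M(:,\mathcal C)\,M(\mathcal R,\mathcal C)^{-1}M(\mathcal R,:).
$$

The outer factors each raise the degree by at least one. Therefore so does $M$, and so does $B$.

By (12), the admissible matrix $B_1$ satisfies $B_1^{22}=0$ and $\operatorname{rank}B_1\le\operatorname{rank}\tilde S$. Lemma 5 and (11) give $\|B-\hat S\|\ge ct$.

In both cases, every cell of the top level contains padding, so each $A_i$ is singular. The bound on $\operatorname{dist}(\hat Q)$ follows from $\|A_i\|\le1$, and letting $t\to0$ gives $\mu\ge2^k$. ∎

Together with Lemma 1, this shows that the worst-case $\mu$ is $2^{\Theta(p)}$ for fixed $n\ge242$. For fixed $p\ge42$, it lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$.

### 2.6 Symmetric $A$

The examples in Theorem 6 are nilpotent, and one might attribute their behavior to nonnormality. The next theorem obtains the same behavior for a symmetric matrix.

**Theorem 7.** *There are absolute constants $c,C,t_0>0$ with the following property. Let $b\ge242$, $p\ge42$, $n=pb$, and $k=\lfloor(p-20)/22\rfloor$. Then there is a symmetric matrix $A\in\{0,1,2\}^{n\times n}$, whose distinct eigenvalues are*

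$$
2-2\cos(j\pi/22),\qquad j=0,\dots,21,
$$

*such that the following holds for reduction to bandwidth $b$. For every $0<t\le t_0$, there is a real orthogonal matrix $\hat Q$ with*

$$
\operatorname{res}(\hat Q)\le Ct^{2^k},\qquad
\|Q^HAQ-\hat Q^TA\hat Q\|\ge ct\quad\text{for every exact }Q .
$$

*In particular, $\operatorname{dist}(\hat Q)\ge ct/8$ and $\mu\ge2^k$.*

*Proof.* Use the long chain as in the first case of Theorem 6, with $p$ degrees of dimension $b$ each. Order the basis by degree and then by level, and set

$$
A=\tilde S+\tilde S^T+\tilde S^T\tilde S+\tilde S\tilde S^T .
$$

This matrix vanishes on the padding. On each Jordan chain of length $22$, it is tridiagonal with diagonal $1,2,\dots,2,1$ and off-diagonal entries $1$. Up to a diagonal similarity with entries $\pm1$, this is the Laplacian of a path, which has the stated simple eigenvalues. It follows that

$$
\|A\|\le4,\qquad \operatorname{rank}A=\operatorname{rank}\tilde S,\qquad q(A)=0
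$$

for a monic polynomial $q$ of degree $22$.

Take $\hat Q$ from Lemma 5. The matrix $\hat Q^TA\hat Q$ is block tridiagonal, and its block subdiagonal is $\hat S$. A block tridiagonal Hermitian matrix has bandwidth $b$ exactly when its $b\times b$ subdiagonal blocks are upper triangular. The residual bound thus follows from Lemma 5.

Now let $B=Q^HAQ$ have bandwidth $b$. Then $B$ is block tridiagonal, and its block subdiagonal $B_1$ is admissible. Using (12) with $\sigma\to\infty$, we obtain $\operatorname{rank}B_1\le\operatorname{rank}\tilde S$ and

$$
B_1^{22}=\lim_{\sigma\to\infty}\sigma^{-22}\Delta_\sigma\,q(B)\,\Delta_\sigma^{-1}=0 .
$$

By Lemma 5,

$$
\|B-\hat Q^TA\hat Q\|\ge\|B_1-\hat S\|\ge ct .
$$

The remaining claims follow from $\|A\|\le4$ and by letting $t\to0$. ∎

By Lemma 1, $\mu\le22^{(2b+1)n}$ for every Hermitian matrix with at most $22$ distinct eigenvalues. For fixed $b\ge242$ and $n$ a multiple of $b$, the worst case in this class is therefore $2^{\Theta(n)}$.

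**Remark 8.** Theorems 6 and 7 have two consequences for computation.

First, fix $t=\min\{t_0,1/2\}$. Then $\hat Q$ is exact for data perturbed by at most $C\,2^{-2^k}$. Nevertheless, both the unitary factors and the reduced matrices differ from all exact ones by an absolute constant.

Second, consider a refinement iteration on unitary factors for these data. Suppose that, whenever the residual $\varepsilon$ is sufficiently small, one step reduces it by a fixed factor and moves the unitary factors by at most $K\varepsilon^\theta$, with $\theta>0$. Summing the steps shows that $\operatorname{dist}(\hat Q)\le K'\operatorname{res}(\hat Q)^\theta$ for small residuals. Hence $\theta\le2^{-k}$, even if all constants may depend on the data. For comparison, the iteration in [4] has $\theta=1$ for a matrix with distinct eigenvalues. Iterations that reduce the residual by taking large steps are not excluded.

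## 3 Conclusions

We have shown that, for the periodic Schur decomposition and for symmetric band reduction, a small backward error can be an extremely weak guarantee of closeness to an exact decomposition. The worst-case exponent $\mu$ is exponential, already for $0/1$ factors of fixed order and for symmetric matrices with a fixed set of eigenvalues. A refinement theory for these decompositions that covers all inputs must therefore allow corrections far larger than any fixed power of the residual.

Several questions remain open. Our examples have singular factors or multiple eigenvalues, and the approximate factors are specially constructed. We do not claim that the rounding errors of a particular algorithm produce them. The constants $242$, $42$, and $22$ have not been optimized, and it would be useful to know the smallest order, period, and bandwidth at which exponential growth occurs. In particular, the construction does not cover a single Schur decomposition, a product of two matrices, or a matrix pencil. For fixed period, there is also a gap between the bounds $2^{\Omega(n)}$ and $2^{O(n^2)}$.

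## References

[1] P. Benner, V. Mehrmann, and H. Xu. Perturbation analysis for the eigenvalue problem of a formal product of matrices. *BIT*, 42, 2002.

[2] C. H. Bischof, B. Lang, and X. Sun. A framework for symmetric band reduction. *ACM Trans. Math. Software*, 26, 2000.

[3] A. Bojanczyk, G. H. Golub, and P. Van Dooren. The periodic Schur decomposition: algorithms and applications. *Proc. SPIE*, 1770, 1992.

[4] Z. Bujanović, D. Kressner, and C. Schröder. Iterative refinement of Schur decompositions. arXiv:2203.10879, 2022.

[5] F. De Mari, C. Procesi, and M. A. Shayman. Hessenberg varieties. *Trans. Amer. Math. Soc.*, 332, 1992.

[6] S. Ji, J. Kollár, and B. Shiffman. A global Łojasiewicz inequality for algebraic varieties. *Trans. Amer. Math. Soc.*, 329, 1992.

[7] J. Kollár. Sharp effective Nullstellensatz. *J. Amer. Math. Soc.*, 1, 1988.

[8] M. M. Konstantinov, P. Hr. Petkov, and N. D. Christov. Nonlocal perturbation analysis of the Schur system of a matrix. *SIAM J. Matrix Anal. Appl.*, 15, 1994.

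[9] W.-W. Lin and J.-G. Sun. Perturbation analysis for the eigenproblem of periodic matrix pairs. *Linear Algebra Appl.*, 337, 2001.

[10] A. Minenkova, E. Nitch-Griffin, and V. Olshevsky. Backward stability of the Schur decomposition under small perturbation. arXiv:2108.02312, 2021.

[11] T. Ogita and K. Aishima. Iterative refinement for symmetric eigenvalue decomposition II: clustered eigenvalues. *Japan J. Indust. Appl. Math.*, 36, 2019.

[12] M. Reineke. Every projective variety is a quiver Grassmannian. *Algebr. Represent. Theory*, 16, 2013.

[13] C. M. Ringel and M. Schmeier. Invariant subspaces of nilpotent linear operators, I. *J. Reine Angew. Math.*, 614, 2008.

[14] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10, 2000.

[15] R. Vakil. Murphy's law in algebraic geometry: badly-behaved deformation spaces. *Invent. Math.*, 164, 2006.
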